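# Optimal algorithms for the common pattern of tree-dependency structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the imprecise Dirichlet model, a sample on $k$ variables orders the pairwise dependences only partially. Zaffalon's *common pattern* consists of the edges that this order forces into the Chow–Liu tree. With edge comparisons at unit cost, the known algorithms recover the whole pattern in time $O(k^4)$, or a part of it in time $O(k^3)$. This paper recovers the whole pattern in time $O(k^2)$, which is the cost of Chow and Liu's algorithm with precise weights. The method applies whenever the comparisons are sound and edges without a common node are compared through known lower and upper bounds, as happens under the imprecise Dirichlet model. For an arbitrary partial order, known only through comparisons, a second algorithm takes time $O(dk^2)$, where $d<k$ is the largest size of a forest of mutually incomparable edges. Both algorithms are deterministic. Matching lower bounds show that both are optimal for their classes of inputs, even among randomized algorithms.

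## 1 Introduction

Suppose that $N$ joint observations of $k$ categorical variables are available, and that their dependences are to be summarized by a tree. If the joint distribution were known, the best tree in the sense of Kullback–Leibler divergence would be a maximum spanning tree for the pairwise mutual informations. This is the theorem of Chow and Liu [4]. Given the weights, the tree is found in time $O(k^2)$.

The imprecise Dirichlet model (IDM) [16] describes ignorance about the distribution by a set of priors, each of which gives its own weights. One edge *dominates* another if it is heavier under all the priors. Zaffalon [18] showed that an edge belongs to the maximum spanning tree of every total order extending dominance exactly when it dominates some edge of each cycle through it. These edges form the *common pattern*. His criterion gives an exact procedure of cost $O(k^4)$. His main algorithm lowers the cost to $O(k^3)$ by giving up some of the edges, and he lists a further reduction among the improvements to be pursued.

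The present work shows that no edge needs to be given up, and that the cost can be lowered to $O(k^2)$. Section 2 recalls the setting. The remainder has two parts. Sections 3–5 concern graphs only: they give the two exact algorithms and prove them optimal, taking the comparison of two edges as a unit-cost operation, as in [18]. Section 6 shows that the quadratic algorithm applies to the IDM. For variables with a bounded number of values, it also implements the comparisons to any accuracy $\varepsilon$, at a cost polynomial in $\log(1/\varepsilon)$.

The closest later work is that of Zaffalon and Hutter [19]. They treat non-binary variables and the exact posterior expectation of mutual information. Their exact and approximate algorithms still take time $O(k^4)$ and $O(k^3)$, and to my knowledge these are the best published bounds.

More is known when the weights vary independently of one another [1, 11, 12, 17]. For independent intervals, quadratic time already follows from sensitivity analysis [15] of the tree of upper bounds. Such methods do not solve the present problem, because under the IDM an edge can dominate an adjacent edge although their intervals overlap. Finally, Daskalakis et al. [5] study sorting and selection in partial orders known through comparisons. Section 5 uses their model. Other borrowed techniques are credited where they appear.

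## 2 Technical introduction

Let $G=\langle V,E\rangle$ be the complete graph on $k\ge 3$ nodes. A *dominance relation* is an irreflexive relation $\succ$ on $E$. It is *sound* for a set $W$ of weight functions if $e\succ f$ implies $w(e)>w(f)$ for all $w\in W$. Transitivity is assumed only when $\succ$ is called a partial order, since tests based on approximate bounds need not be transitive.

For an edge $e$, let $G_e$ be the graph obtained from $G$ by deleting $e$ and all the edges that $e$ dominates. Define

$$CP(\succ)=\{e=uv\in E:\ u \text{ and } v \text{ are not connected in } G_e\}. \tag{1}$$

Thus $e\in CP(\succ)$ iff every cycle through $e$ contains an edge dominated by $e$. I write $CP$ when the relation is clear. Enlarging the relation can only enlarge $CP$.

For a partial order, $CP$ is the intersection of the maximum spanning trees of all the total orders that extend it ([18], Theorem 1). For any sound relation, $CP$ is contained in every maximum spanning tree of every $w\in W$. Indeed, adding $e\in CP$ to a tree that lacks it closes a cycle with a lighter edge, and exchanging the two improves the tree. The set (1) is the output of the $O(k^4)$ procedures of [18, 19], and it contains the output of their $O(k^3)$ procedures.

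A *comparison* of two edges reveals which of them, if either, dominates the other. An *access* to the input is a comparison or the reading of a number attached to an edge. Accesses and comparisons of real numbers take constant time.

I will repeatedly use the following standard fact. If $F$ is a maximum spanning forest of a weighted graph, the endpoints of any edge $f$ of that graph are joined in $F$ by a path whose edges are at least as heavy as $f$.

Two questions arise. (i) How fast can (1) be computed for relations of the kind produced by the IDM? (ii) How fast can it be computed for a partial order about which nothing else is known? Sections 4 and 5 answer them in turn.

## 3 The cost of identifying the common pattern

Call two edges *disjoint* if they have no node in common. A dominance relation is *local* if it comes with numbers $\mathrm{lo}(e)$, $\mathrm{up}(e)$ and $w_0(e)$, for each $e\in E$, such that:

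- **(L1)** for disjoint edges, $e\succ f$ iff $\mathrm{lo}(e)>\mathrm{up}(f)$;
- **(L2)** for all edges, $e\succ f$ implies $w_0(e)>w_0(f)$.

Apart from (L2), the relation between adjacent edges is arbitrary. If $\succ$ is sound for a non-empty set $W$, any member of $W$ can serve as $w_0$.

The freedom left to adjacent edges matters. Give a triangle the weights $w(AB)=x+1$, $w(AC)=x$ and $w(BC)=y$, with $x\in[0,2]$ and $y\in[0,3]$. The three ranges overlap, so comparing intervals detects nothing. Yet $AB$ dominates $AC$, and hence lies in the common pattern.

In a partial order, a *chain* is a set of mutually comparable edges, and an *antichain* is a set of mutually incomparable ones. The *width* is the largest size of an antichain. Define the *forest width* as the largest size of an antichain that contains no cycle. It is at most the width, and at most $k-1$.

**Theorem 1** *With accesses at unit cost, the following statements hold.*

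*(a) For a local relation, $CP$ can be computed deterministically in time $O(k^2)$.*

*(b) For a partial order of forest width $d$, known only through comparisons, $CP$ can be computed deterministically in time $O(dk^2)$, and hence in time $O(k^3)$. The value of $d$ need not be known.*

*(c) Consider randomized algorithms that return $CP$ with probability at least $2/3$ on every input of a given class. Their worst-case expected number of accesses is*

- *$\Omega(k^2)$ for local relations;*
- *$\Omega(dk^2)$ for partial orders of width at most $d$ known only through comparisons, uniformly in $1\le d\le k-1$;*
- *$\Omega(k^3)$ for orders induced by intervals, if they are known only through comparisons.*

The last bound shows that part (a) depends on having the numbers attached to the edges. An algorithm that only compares edges, like those of [18, 19], cannot find the whole pattern in less than cubic time.

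Part (a) is proved in Section 4, part (b) in Sections 5.1–5.3, and part (c) in Section 5.4.

## 4 Pattern detection for local relations

By (L2), only the $k-1$ edges of a maximum spanning tree for $w_0$ need to be tested. The aim is to test each of them in time $O(k)$, although $G_e$ may have $\Theta(k^2)$ edges.

All graphs in this section are subgraphs of $G$ with node set $V$. For such a graph $H$, let $H[\tau]$ consist of its edges $f$ with $\mathrm{up}(f)\ge\tau$. Let $H-S$ denote the result of deleting a set $S$ of nodes. For $e=uv$, condition (L1) says that

$$G_e-\{u,v\}=G[\mathrm{lo}(e)]-\{u,v\}. \tag{2}$$

We therefore need small substitutes for the graphs $G[\tau]$ that remain valid after two nodes are deleted.

Say that a subgraph $H'$ of $H$ *represents* $H$ if, for every set $S$ of at most two nodes, the endpoints of each edge of $H-S$ are connected in $H'-S$. Representation is transitive. It is also preserved when the same edges are added to both graphs.

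### 4.1 One threshold

The next lemma is a case of the sparse certificate theorem of Nagamochi and Ibaraki [13] and of Cheriyan, Kao and Thurimella [2]. The proof follows [2].

**Lemma 2** *Given a graph $H$ with $m$ edges, a subgraph with at most $3k$ edges that represents $H$ can be found in time $O(m+k)$.*

**Proof.** Let $F_1$ be a breadth-first spanning forest of $H$. Let $F_2$ be such a forest of $H\setminus F_1$, and so on. I claim the following for every $c\ge1$. If $V$ is partitioned into $X,Y,S$ with $|S|<c$, and $H$ has an edge $xy$ between $X$ and $Y$, then $F_1\cup\dots\cup F_c$ has an edge between $X$ and $Y$.

Use induction on $c$, and assume that $F_1$ has no such edge. Consider the tree of $F_1$ that contains $x$ and $y$. Exchanging $X$ and $Y$ if necessary, assume that its root is outside $X$. Let $z$ be the node whose scan first discovers a node of $X$ in this tree. Then $z\notin X$, and $z\notin Y$ by assumption. Hence $z\in S$, which is impossible if $c=1$.

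When the scan of $z$ starts, none of its neighbours in $X$ has been discovered. So $F_1$ contains all the edges of $H$ between $z$ and $X$. Apply the induction hypothesis to $H\setminus F_1$, which still contains $xy$, with the partition $X,\ Y\cup\{z\},\ S\setminus\{z\}$. It gives an edge of $F_2\cup\dots\cup F_c$ between $X$ and $Y\cup\{z\}$. This edge cannot end at $z$, and the claim follows.

Now let $H'=F_1\cup F_2\cup F_3$ and $|S|\le2$. Apply the claim with $X$ a component of $H'-S$ and $Y=V\setminus(X\cup S)$. It shows that no edge of $H-S$ leaves $X$. ∎

### 4.2 All the thresholds

With the edges sorted by $\mathrm{up}$, Lemma 2 could be applied incrementally. Sorting costs order $k^2\log k$, however, so the graph is thinned first.

Small subgraphs that preserve optimal trees under node deletions are known to exist [9]. What is needed here is a construction in time linear in the size of $G$. It combines solutions on subsets of the nodes, as in [6]. The subsets come from a simple code, in the spirit of [10], and the rounds have geometrically decreasing cost, as in [7].

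**Lemma 3** *Let $H$ have $m$ edges, and let $q$ be an integer with $2\le q\le\sqrt k$. In time $O(m\log q+k)$ one can find a subgraph $H'$ with at most $50k^2/q$ edges such that $H'[\tau]$ represents $H[\tau]$ for every $\tau$.*

**Proof.** Number the nodes $0,\dots,k-1$. Write each node as $x=q^2\alpha+q\beta+\gamma$, with integers $\alpha\ge0$ and $0\le\beta,\gamma<q$. Define five colourings by

$$c_\lambda(x)=(\alpha,\ \gamma+\lambda\beta),\qquad \lambda=0,1,2,3,4.$$

Each colouring uses at most $5q\lceil k/q^2\rceil\le10k/q$ colours. Each colour is given to at most $q$ nodes, since the colour and $\beta$ determine $x$. Two distinct nodes have the same colour for at most one $\lambda$, since agreement for two values forces equal $\alpha$, $\beta$ and $\gamma$.

For each $\lambda$, group the edges of $H$ by the unordered pair of colours of their endpoints. In each group compute a maximum spanning forest for the weights $\mathrm{up}$. Let $H'$ be the union of all these forests, over the five values of $\lambda$.

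*Time.* The groups are formed by radix sort in time $O(m+k)$. A group touches at most $2q$ nodes, so Kruskal's algorithm spends $O(\log q)$ time per edge on it.

*Size.* A forest has no more edges than the nodes it touches. For fixed $\lambda$, each node is touched by at most $10k/q$ groups. Each $\lambda$ thus contributes at most $10k^2/q$ edges.

*Representation.* Let $|S|\le2$ and let $xy$ be an edge of $H[\tau]-S$. There are at most four pairs made of a node in $\{x,y\}$ and a node in $S$. Each pair has equal colours for at most one $\lambda$. So for some $\lambda$, no node of $S$ has the colour of $x$ or of $y$. The group of $xy$ for this $\lambda$ does not touch $S$. Its forest joins $x$ to $y$ by edges $f$ with $\mathrm{up}(f)\ge\mathrm{up}(xy)\ge\tau$. This path lies in $H'[\tau]-S$. ∎

**Proposition 4** *After a preprocessing of time $O(k^2)$, one can produce for any $\tau$, in time $O(k)$, a graph $K_\tau$ with at most $4k$ edges that represents $G[\tau]$.*

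**Proof.** Put $H_0=G$ and $J=\lfloor\log_4k\rfloor$. For $j=1,\dots,J$, obtain $H_j$ from $H_{j-1}$ by Lemma 3 with $q=2^j$. Each $H_j$ has at most $50k^2/2^j$ edges, so the total time is

$$O\Big(\sum_{j=1}^{J}\big(j\,k^2/2^{j}+k\big)\Big)=O(k^2).$$

By transitivity, $H_J[\tau]$ represents $G[\tau]$ for every $\tau$. Since $2^J>\sqrt k/2$, the graph $H_J$ has at most $100k^{3/2}$ edges.

Sort these edges by decreasing $\mathrm{up}$, in time $O(k^{3/2}\log k)$. Cut the list into consecutive batches $B_1,B_2,\dots$ of $k$ edges, the last possibly shorter. Let $C_0$ be empty, and obtain $C_i$ by applying Lemma 2 to $C_{i-1}\cup B_i$. Each of these $O(\sqrt k)$ steps takes time $O(k)$. By induction, $C_i$ represents $B_1\cup\dots\cup B_i$.

Given $\tau$, a binary search writes $H_J[\tau]$ as $B_1\cup\dots\cup B_i\cup B'$, where $B'$ is a possibly empty initial part of the next batch. Return $K_\tau=C_i\cup B'$. ∎

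### 4.3 The algorithm

**Algorithm 5**

1. LET $T$ be a maximum spanning tree for $w_0$, and LET $F=\emptyset$.
2. Carry out the preprocessing of Proposition 4.
3. FOR all $e=uv\in T$:
   - (a) LET $D$ be $K_{\mathrm{lo}(e)}$ without the edges that touch $u$ or $v$.
   - (b) Add to $D$ each edge $f\ne e$ of $G$ that touches $u$ or $v$ and is not dominated by $e$.
   - (c) IF $u$ and $v$ are not connected in $D$ THEN add $e$ to $F$.
4. Output $F$.

**Proposition 6** *For a local relation, Algorithm 5 outputs $CP$.*

**Proof.** By (L2) the relation is sound for $\{w_0\}$, so $CP\subseteq T$. Fix $e=uv\in T$. The graphs $D$ and $G_e$ have the same edges at $u$ and at $v$. By (2) and Proposition 4, the remaining edges of $D$ belong to $G_e$, and the endpoints of each remaining edge of $G_e$ are connected in $D$. Hence $D$ and $G_e$ have the same components, and step 3(c) decides condition (1). ∎

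### 4.4 Computational complexity

Step 1 takes time $O(k^2)$ by Prim's algorithm, and step 2 takes time $O(k^2)$ by Proposition 4. Each of the $k-1$ iterations of step 3 makes $2(k-2)$ comparisons and searches a graph with at most $6k$ edges. The total is $O(k^2)$, which proves Theorem 1(a).

## 5 Pattern detection for arbitrary partial orders

Now $\succ$ is a partial order of forest width $d$, and no numbers are available. The algorithm first finds a spanning tree that contains $CP$. It then splits the tree into chains and tests all the edges of a chain together.

An edge is *minimal* in a set if it dominates no member of the set. A minimal edge can be found in one pass: keep a current edge, and replace it by the next edge whenever it dominates that edge. To see that the final edge $g$ is minimal, note that every edge that was ever current equals or dominates $g$. If $g\succ f$, then $f$ was therefore never current. But the edge that was current when $f$ was read dominates $f$, so $f$ would have replaced it.

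### 5.1 A tree that contains the pattern

A minimal edge of a cycle is not in $CP$, and can be discarded. The following procedure applies this rule while adding a node $z$ to a tree $T$ with node set $U$. It adapts the node insertion method of Chin and Houck [3], storing an antichain for each path in place of a single extreme edge.

**Algorithm 7**

1. Root $T$ at any node. FOR all $v\in U$, LET $M_v=\{vz\}$.
2. FOR all non-root nodes $c$, taking children before their parents:
   - (a) LET $v$ be the parent of $c$, and LET $M$ be the set of minimal edges of $M_c\cup\{cv\}$.
   - (b) Find a minimal edge $g$ of $M_v\cup M$ and mark it.
   - (c) IF $g\in M_v$ THEN LET $M_v=M$.
3. Output the unmarked edges of $T\cup\{vz:v\in U\}$.

**Proposition 8** *Algorithm 7 outputs a tree on $U\cup\{z\}$, marks no edge of $CP$, and takes time $O(dk)$.*

**Proof.** Call the edge $cv$ *processed* once the iteration for $c$ is over. The processed edges divide $U$ into subtrees. For the top node $v$ of such a subtree, let $Z_v$ consist of the unmarked edges that belong to the subtree or join it to $z$. The invariant is that:

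- $Z_v$ is a tree spanning $z$ and the nodes of the subtree;
- $M_v$ is the set of minimal edges of the path $P_v$ from $v$ to $z$ in $Z_v$.

This holds after step 1. At the iteration for $c$, both $c$ and its parent $v$ are top nodes, and $Z_c$ and $Z_v$ share only the node $z$. Hence $Z_v\cup Z_c\cup\{cv\}$ has exactly one cycle, namely $P_v\cup P_c\cup\{cv\}$.

By transitivity, $M$ is the set of minimal edges of $P_c\cup\{cv\}$. So every edge of the cycle equals or dominates a member of $M_v\cup M$. It follows that $g$ is minimal in the cycle, and thus $g\notin CP$.

Deleting $g$ leaves a tree. If $g\in M_v$, the path from $v$ to $z$ in this tree is $P_c\cup\{cv\}$. Otherwise it is still $P_v$. In both cases step 2(c) restores the invariant.

Each of $M_v$, $M_c$ and $M$ is an antichain contained in a path, and so has at most $d$ edges. Step 2(a) only needs to compare $cv$ with the members of $M_c$, and step 2(b) is a single pass. Each iteration thus takes time $O(d)$. ∎

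Start from one node and insert the others in turn. Every edge of $G$ is either marked at some point or lies in the final tree. This gives a spanning tree $T\supseteq CP$ in time $O(dk^2)$.

### 5.2 Testing a chain

**Proposition 9** *Given a chain $e_p\succ\dots\succ e_1$ with $p<k$, its members in $CP$ can be identified in time $O(k^2)$.*

**Proof.** Let the *level* $\ell(f)\in\{0,\dots,p\}$ of an edge $f$ be the number of members of the chain that do not dominate $f$. By transitivity, these members are $e_1,\dots,e_{\ell(f)}$. So one comparison decides whether $\ell(f)\ge i$, and

$$G_{e_i}=\{f\ne e_i:\ \ell(f)\ge i\}. \tag{3}$$

A maximum spanning forest for $\ell$, in any subgraph of $G$, can be found in time $O(k^2)$ without computing all the levels. Run Prim's algorithm. The key of an unvisited node $v$ is the largest level of an edge from $v$ to a visited node, or $-1$ if there is no such edge. The next node to be visited is one of largest key, and it starts a new tree if its key is $-1$.

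When a node $u$ is visited, treat each edge $uv$ to an unvisited node as follows. While $\mathrm{key}(v)<p$ and $\ell(uv)\ge\mathrm{key}(v)+1$, increase $\mathrm{key}(v)$ by one and record $uv$ as the best edge of $v$. Each edge causes at most one failed test, and each key increases at most $p+1\le k$ times. The total time is $O(k^2)$, and the keys give the levels of the forest edges.

In this way compute a maximum spanning tree $F_1$ of $G$ and a maximum spanning forest $F_2$ of $G\setminus F_1$. Let $f$ be an edge of $G_{e_i}$ outside $F_1\cup F_2$. Its endpoints are joined by a path in $F_1$ and by a path in $F_2$, both made of edges of level at least $\ell(f)\ge i$. The two paths share no edge, so one of them avoids $e_i$. By (3), that path lies in $G_{e_i}$.

Therefore $G_{e_i}$ has the same components as $G_{e_i}\cap(F_1\cup F_2)$. The latter graph has fewer than $2k$ edges, so each $e_i$ is tested in time $O(k)$. ∎

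### 5.3 Computational complexity

It remains to split $T$ into chains. By Dilworth's theorem, every subset of $T$ can be partitioned into at most $d$ chains. Partitions of $n$ ordered elements into $c$ chains correspond to matchings of size $n-c$ in the bipartite graph of the order relation [8]. A search for an augmenting path takes time $O(n^2)$. It either lowers the number of chains by one or shows that the number is minimum.

As in the mergesort of [5], halve the set of edges, partition both halves optimally by recursion, and then augment. The two halves give at most $2d$ chains, so at most $2d$ searches are made. A call on $n$ edges thus costs $O(dn^2)$ besides its recursive calls. These costs sum to $O(dk^2)$.

Applying Proposition 9 to each of the at most $d$ chains costs a further $O(dk^2)$. No step uses the value of $d$. This proves Theorem 1(b).

### 5.4 Lower bounds

The three bounds of Theorem 1(c) come from one construction. The device of hiding elements in random chains is taken from the lower bounds for selection in [5].

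Let $k\ge6$ and $1\le m\le k/3$. Choose a path with $m$ edges, and call its edge set $A$. Split the other nodes as evenly as possible into sets $L$ and $R$. Each has at least $(k-m-2)/2\ge k/6$ nodes. Let $A^+$ consist of the edges from one end of the path to $L$ and from the other end to $R$. Then $T=A^+\cup A$ is a spanning tree. Let $B$ be the set of edges between $L$ and $R$, and put $n=|B|\ge k^2/36$.

A *base order* has four layers, and each edge dominates all the edges of the lower layers. From the top, the layers are:

1. $A^+$, ordered as a chain;
2. $A$, an antichain;
3. $B$, with an order to be specified;
4. all other edges, ordered as a chain.

Every edge of $T$ dominates every edge outside $T$, so the common pattern of a base order is $T$.

In each case below, the base input is paired with a random *modified input* whose pattern is not $T$. Run the algorithm on both with the same random bits, and let $Q$ be its number of accesses on the base input. It outputs $T$ with probability at least $2/3$ on the base input, and at most $1/3$ on the modified one. The two runs coincide until some access is answered differently. Hence

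$$\Pr[\text{the base run makes an access on which the inputs differ}]\ge1/3. \tag{4}$$

**Local relations, and $d=1$.** Take $m=1$ and let $B$ be a chain, so that the order is total. Realize it by precise weights $\mathrm{lo}=\mathrm{up}=w_0$. The modified input raises the weight of a uniformly chosen $b\in B$ above all the others, which puts $b$ in the pattern. Only accesses that involve $b$ are affected, and an access involves at most two edges. So (4) gives $\mathbb E Q\ge n/6=\Omega(k^2)$.

**Intervals known through comparisons.** Take $m=\lfloor k/3\rfloor$. Give the edges of $A$ the interval $[3,4]$ and those of $B$ the interval $[0,1]$. Give distinct values above $4$ to the top layer, and distinct negative values to the bottom layer.

The modified input picks $(a,b)\in A\times B$ uniformly and changes their intervals to $[2,4]$ and $[0,2]$, respectively. This removes the relation $a\succ b$ and changes no other. The edge $a$ then dominates nothing on the cycle that $b$ closes in $T$, so $a$ leaves the pattern. By (4), $\mathbb E Q\ge mn/3=\Omega(k^3)$.

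**Width at most $d$, for $2\le d\le k-1$.** Take $m=\min\{d-1,\lfloor k/3\rfloor\}$, so that $m\ge d/4$. Number the edges of $B$ and give them independent uniform colours from $\{1,\dots,m\}$. Edges of equal colour are ordered by their numbers, and edges of different colours are incomparable. This base order has width at most $m$.

The modified input picks $(a,b)\in A\times B$ uniformly and independently of the colours. It removes the relation $a\succ b$ and all relations between $b$ and other edges of $B$. The result is transitive, because no edge remains between the two members of a removed pair. Its width is at most $m+1\le d$. As before, $a$ leaves the pattern.

Say that an edge of $B$ is *matched* once the base run has compared it with another edge of the same colour. The event in (4) occurs only if $b$ is matched or $a$ is compared with $b$. We bound the expected number of matched edges. In doing so we count only comparisons between two edges of $B$.

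At most $4Q/m$ edges take part in $m/2$ or more comparisons. Now consider a comparison of $f$ with $f'$, where $f$ is still unmatched and has taken part in fewer than $m/2$ earlier comparisons. Condition on the random bits, on the earlier answers, and on the colours of all edges other than $f$. The earlier answers then only exclude, for $f$, the colours of its earlier partners. The colour of $f$ is thus uniform on more than $m/2$ values, and it equals that of $f'$ with probability at most $2/m$.

Each comparison involves two edges. So the expected number of edges matched in this way is at most $4\,\mathbb E Q/m$, and the expected number of all matched edges is at most $8\,\mathbb E Q/m$. Since $(a,b)$ is independent of the base run, (4) gives

$$\frac13\le\frac{8\,\mathbb E Q}{mn}+\frac{\mathbb E Q}{mn}.$$

Hence $\mathbb E Q\ge mn/27=\Omega(dk^2)$. This is an average over the colourings, so the bound holds for some fixed colouring. The proof of Theorem 1 is complete. ∎

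## 6 Comparing edges under the IDM

Let $\mathbf n$ be the vector of counts of the joint configurations of the $k$ variables, and let $s>0$ be the prior strength. The priors of the IDM are indexed by a probability vector $\mathbf t$ on these configurations. As in the optimizations of [18, 19], $\mathbf t$ ranges over the closed simplex.

The posterior mean of the chances is $\hat{\boldsymbol\theta}=(\mathbf n+s\mathbf t)/(N+s)$. Following [18], the edge $e$ joining the variables $X$ and $Y$ has weight

$$w_{\mathbf t}(e)=\sum_{x,y}\varphi(\hat\theta_{xy})-\sum_x\varphi(\hat\theta_{x\cdot})-\sum_y\varphi(\hat\theta_{\cdot y}), \tag{5}$$

where $\varphi(z)=z\ln z$, $\varphi(0)=0$, and the arguments are marginals of $\hat{\boldsymbol\theta}$. For $\varepsilon\ge0$, define

$$e\succ_\varepsilon f\quad\text{iff}\quad\min_{\mathbf t}\,[w_{\mathbf t}(e)-w_{\mathbf t}(f)]>\varepsilon.$$

Thus $\succ_0$ is exact dominance.

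### 6.1 Locality

**Proposition 10** *For disjoint edges $e$ and $f$,*

$$\min_{\mathbf t}\,[w_{\mathbf t}(e)-w_{\mathbf t}(f)]=\min_{\mathbf t}w_{\mathbf t}(e)-\max_{\mathbf t}w_{\mathbf t}(f). \tag{6}$$

*Consequently $\succ_0$ is local, for variables with any finite numbers of values.*

**Proof.** The weight of an edge depends on $\mathbf t$ only through its marginal on the two endpoints. Choose a marginal that minimizes the weight of $e$ and one that maximizes the weight of $f$. They concern different variables. Their product, multiplied by any distribution of the remaining variables, attains the right-hand side of (6). The reverse inequality is immediate.

For locality, let $\mathrm{lo}$ and $\mathrm{up}$ be the minimum and maximum weights, and let $w_0$ be the weights for uniform $\mathbf t$. ∎

The proof applies to any weight that is a continuous function of the pair marginal of $\mathbf t$. This includes the exact posterior expectation of mutual information used in [19].

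A conservative test is also local, provided that it treats disjoint edges by bounding each weight separately. The constant-time tests for binary variables in Section 6 of [18] have this form. With those tests, Algorithm 5 returns in time $O(k^2)$ exactly the output of the $O(k^4)$ procedure.

### 6.2 Comparisons of any accuracy

The tests of [18] relax the optimization problems that define $\succ_0$. The loss can be made arbitrarily small while the dependence on $k$ stays quadratic. The next theorem includes the cost of the numerical work.

**Theorem 11** *Fix $r$, and let each variable take at most $r$ values. Let $s>0$ and $0<\varepsilon<1$ be rational. From the pairwise counts one can deterministically compute a set $F$ with*

$$CP(\succ_\varepsilon)\subseteq F\subseteq CP(\succ_0)$$

*in time $O(k^2P)$, where $P$ is polynomial in $\log(1/\varepsilon)$, $\log N$ and the bit length of $s$, and does not depend on $k$. In particular, $F$ is contained in every maximum spanning tree of every $w_{\mathbf t}$.*

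**Proof.** Let $\delta$ be a power of two with $\varepsilon/20<\delta\le\varepsilon/10$. Choose an integer $p\ge2$, with $p=O(\log(1/\delta))$, such that $(r^2+2r)\,p\,2^{-p}\le\delta$.

First replace $\varphi$ by a piecewise polynomial. The sum $\Lambda(y)=\sum_{i=1}^p y^i/i$ is within $2^{-p}$ of $-\ln(1-y)$ on $[0,1/2]$. Set $\tilde\varphi=0$ on $[0,2^{-p}]$, and

$$\tilde\varphi(z)=-z\,\big[\,j\Lambda(1/2)+\Lambda(1-2^jz)\,\big]\quad\text{on }(2^{-j-1},2^{-j}],\quad 0\le j<p.$$

On the $j$-th piece the error is at most $(j+1)2^{-p}$. On $[0,2^{-p}]$ it is at most $p2^{-p}\ln2$. Let $\tilde w_{\mathbf t}$ be (5) with $\tilde\varphi$ in place of $\varphi$. Since (5) has at most $r^2+2r$ terms, $|\tilde w_{\mathbf t}(e)-w_{\mathbf t}(e)|\le\delta$ for all $\mathbf t$ and $e$.

Let $g(\mathbf t)$ be $w_{\mathbf t}(e)$, or $-w_{\mathbf t}(e)$, or $w_{\mathbf t}(e)-w_{\mathbf t}(f)$ for adjacent edges. Let $\tilde g$ be the same expression in $\tilde w$, so that $|g-\tilde g|\le2\delta$. Both depend only on the marginal of $\mathbf t$ on at most three variables, which ranges over a simplex with at most $r^3$ coordinates. The function $\tilde g$ has at most $(p+1)^{2(r^2+2r)}$ pieces, defined by linear inequalities. On each piece it is a polynomial of degree at most $p+1$, with rational coefficients of polynomial length.

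For a fixed number of real variables, the solvability of a system of rational polynomial equations and inequalities can be decided in time polynomial in the number of polynomials, their degrees and the length of their coefficients [14]. So we can decide whether $\tilde g$ takes a value below a given rational number. Since $|\tilde g|\le r+1$, bisection finds in polynomial time a rational $a$ with $a\le\inf\tilde g\le a+\delta$. The number $\beta(g)=a-2\delta$ satisfies

$$\beta(g)\le\inf\tilde g,\qquad \min g-5\delta\le\beta(g)\le\min g. \tag{7}$$

Put $\mathrm{lo}(e)=\beta(w(e))$ and $\mathrm{up}(e)=-\beta(-w(e))$. For disjoint edges define $e\succ f$ by (L1). For adjacent edges define it by $\beta(w(e)-w(f))>0$.

By the first inequality in (7), $\succ$ is sound for the weights $\tilde w_{\mathbf t}$. So (L2) holds when $w_0$ is $\tilde w_{\mathbf t}$ at uniform $\mathbf t$, which is a vector of rational numbers of polynomial length. Hence $\succ$ is local, and each access to it costs $O(P)$.

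The bound $\beta(g)\le\min g$ shows that $e\succ f$ implies $e\succ_0f$. The bound $\beta(g)\ge\min g-5\delta$, together with (6) and $10\delta\le\varepsilon$, shows that $e\succ_\varepsilon f$ implies $e\succ f$. Algorithm 5 computes $F=CP(\succ)$, and the two inclusions follow from the monotonicity of (1). ∎

The pairwise counts take time $O(Nk^2)$ to tabulate, as they do for Chow and Liu's method.

Convergence to a tree is preserved. Suppose that the observations are independent and identically distributed, and that the true mutual informations have a unique maximum spanning tree. Each edge of that tree is then strictly heavier than the other edges across the cut it defines. Almost surely, the weights (5) converge to the true values uniformly in $\mathbf t$. With $\varepsilon=1/N$, the set $CP(\succ_\varepsilon)$ therefore contains that tree for all large $N$. Since $F$ is a forest, it then equals the tree.

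## 7 Conclusions

With comparisons at unit cost, the whole common pattern under the IDM can be found in time $O(k^2)$, in place of $O(k^4)$. The gain comes from the fact that a prior couples the weights of two edges only when they share a node. For partial orders of forest width $d$ known only through comparisons, the complexity is $\Theta(dk^2)$. This ranges from quadratic for total orders to cubic in general.

Some limitations remain. As in [18, 19], the pattern is defined through pairwise dominance. If some total orders extending dominance are produced by no prior, an edge may belong to all the plausible trees without being in the pattern. The lower bounds concern the access models of Theorem 1, and do not cover algorithms that work directly on the sample. The degree of the polynomial in Theorem 11 grows with $r$, so for variables with many values, closed-form bounds such as those of [19] are the more practical input to Algorithm 5.

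Finally, the results are stated for complete graphs, which is the case that arises in learning trees. The exact complexity on sparse graphs is left open.

## References

[1] I. Aron and P. Van Hentenryck. A constraint satisfaction approach to the robust spanning tree problem with interval data. *Proc. UAI*, 2002.

[2] J. Cheriyan, M.-Y. Kao and R. Thurimella. Scan-first search and sparse certificates: an improved parallel algorithm for k-vertex connectivity. *SIAM J. Comput.* 22, 1993.

[3] F. Chin and D. Houck. Algorithms for updating minimal spanning trees. *J. Comput. System Sci.* 16, 1978.

[4] C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inform. Theory* 14, 1968.

[5] C. Daskalakis, R. M. Karp, E. Mossel, S. Riesenfeld and E. Verbin. Sorting and selection in posets. *SIAM J. Comput.* 40, 2011.

[6] M. Dinitz and R. Krauthgamer. Fault-tolerant spanners: better and simpler. *Proc. PODC*, 2011.

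[7] D. Eppstein, Z. Galil, G. F. Italiano and A. Nissenzweig. Sparsification—a technique for speeding up dynamic graph algorithms. *J. ACM* 44, 1997.

[8] D. R. Fulkerson. Note on Dilworth's decomposition theorem for partially ordered sets. *Proc. Amer. Math. Soc.* 7, 1956.

[9] M. X. Goemans and J. Vondrák. Covering minimum spanning trees of random subgraphs. *Random Structures Algorithms* 29, 2006.

[10] Karthik C. S. and M. Parter. Deterministic replacement path covering. *Proc. SODA*, 2021.

[11] A. Kasperski and P. Zieliński. On combinatorial optimization problems on matroids with uncertain weights. *European J. Oper. Res.* 177, 2007.

[12] A. I. Merino and J. A. Soto. The minimum cost query problem on matroids with uncertainty areas. *Proc. ICALP*, 2019.

[13] H. Nagamochi and T. Ibaraki. A linear-time algorithm for finding a sparse k-connected spanning subgraph of a k-connected graph. *Algorithmica* 7, 1992.

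[14] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.* 13, 1992.

[15] R. E. Tarjan. Sensitivity analysis of minimum spanning trees and shortest path trees. *Inform. Process. Lett.* 14, 1982.

[16] P. Walley. Inferences from multinomial data: learning about a bag of marbles. *J. Roy. Statist. Soc. B* 58, 1996.

[17] H. Yaman, O. E. Karaşan and M. Ç. Pınar. The robust spanning tree problem with interval data. *Oper. Res. Lett.* 29, 2001.

[18] M. Zaffalon. Robust discovery of tree-dependency structures. *Proc. ISIPTA '01*, 394–403, 2001.

[19] M. Zaffalon and M. Hutter. Robust inference of trees. *Ann. Math. Artif. Intell.* 45, 215–239, 2005.
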